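\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Age}{\mathit{Age}}
\newcommand{\Count}{\mathit{Count}}
\newcommand{\New}{\mathit{New}}
\newcommand{\Old}{\mathit{Old}}
\newcommand{\Lft}{\mathit{Left}}
\newcommand{\Rgt}{\mathit{Right}}

\begin{document}

\title[Invariant histories]{Invariant histories with delayed reading\\ and without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sites of a network compute their next states from finitely many neighbors and are updated in an arbitrary order. The transition function has \emph{invariant histories} if this order affects only how far each site gets in its sequence of values. G\'acs showed that for monotonic functions this is equivalent to a local condition, commutativity, and that in general it is undecidable. We strengthen both results.

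On an undirected network without triangles, such as $\ZZ^d$ with nearest neighbors, commutativity gives invariant histories even if a site reads each neighbor with a separate, unbounded delay, as long as the readings along each link do not go back in time. On any undirected network of finite degrees the same holds if adjacent neighbors are read with equal delays. Every network with a triangle needs some such restriction.

For cellular automata we determine when monotonicity can be dispensed with. For a fixed finite neighborhood in $\ZZ^d$ containing the origin, invariance of histories is decidable if and only if the neighborhood lies on a ray from the origin. When the radius is part of the input, the decidable case is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a set of \emph{sites} and $S$ a set of \emph{states}. A \emph{configuration} is a function $\xi:C\to S$. Each site $x$ has a finite \emph{neighborhood} $N(x)\ni x$, whose elements it \emph{reads}, and a local rule $f_x:S^{N(x)}\to S$. These define the \emph{transition function} $f(\xi)(x)=f_x(\xi|_{N(x)})$, and $(C,S,N,f)$ is called an \emph{automaton}.

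\begin{example}[Cellular automata]
Let $C=\ZZ^d$, let $S$ be finite, and let $N\subset\ZZ^d$ be a finite set containing $0$. Put $N(x)=x+N$ and use the same rule $g:S^N\to S$ at every site. In decision problems, $g$ is given by its table.
\end{example}

For $E\subseteq C$, let $f(\xi,E)$ be equal to $f(\xi)$ on $E$ and to $\xi$ elsewhere. A \emph{trajectory} is a function $\eta:C\times\ZZ_+\to S$ such that $\eta(\cdot,t+1)=f(\eta(\cdot,t),E_t)$ for some sets $E_t$. It is \emph{synchronous} if $E_t=C$ for all $t$. The \emph{history} of $x$ up to time $t$ is the word $\eta(x,0)\cdots\eta(x,t)$ with each run of equal letters contracted to one letter. Using all times, we get the \emph{complete history}. Two histories are \emph{consistent} if one is a prefix of the other. The automaton has \emph{invariant histories} if any two trajectories with the same initial configuration have consistent histories at every site.

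A site $x$ is \emph{free} in $\xi$ if $f(\xi)(x)\ne\xi(x)$. The function $f$ is \emph{monotonic} if a site $x$ that is free in $\xi$ is also free in $f(\xi,E)$ whenever $x\notin E$. It is \emph{commutative} if
\begin{equation}\label{e.comm}
 f(f(\xi,\{y\}))(x)=f(\xi)(x)
\end{equation}
for every $\xi$ and all distinct sites $x,y$ that are free in $\xi$.

These notions are due to G\'acs \cite{Gacs}. His main theorem says that $f$ is commutative exactly when it is monotonic and has invariant histories. The theorem has two limitations. It assumes that an update sees the present states of all the neighbors, and it gives no test for rules that are not monotonic. We address these in turn.

For the first, suppose that the neighborhoods are \emph{symmetric}: $y\in N(x)$ implies $x\in N(y)$. This can be arranged by enlarging them, provided that each site is read by finitely many sites. Let $G$ be the graph joining each $x$ to the other elements of $N(x)$. A system of \emph{reading times} consists of numbers
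\[
 \rho(x,y,t)\in\{0,\dots,t\}\qquad(y\in N(x),\ t\in\ZZ_+),
\]
nondecreasing in $t$, with $\rho(x,x,t)=t$. The \emph{view} of $x$ at time $t$ is the function $\sigma_{x,t}(y)=\eta(y,\rho(x,y,t))$ on $N(x)$. We call $\eta$, together with $\rho$, a \emph{delayed trajectory} if
\[
 \eta(x,t+1)\in\{\eta(x,t),\,f_x(\sigma_{x,t})\}\qquad\text{for all }x,t.
\]
Thus a site may miss some values of a neighbor, and it may act on a combination of values that never existed at one time. Ordinary trajectories are the case $\rho(x,y,t)=t$.

A delayed trajectory is \emph{admissible} if $\rho(x,y,t)=\rho(x,z,t)$ whenever $x,y,z$ form a triangle of $G$. It is \emph{fair} if all reading times tend to infinity with $t$, and each $x$ satisfies $\eta(x,t+1)=f_x(\sigma_{x,t})$ for infinitely many $t$.

\begin{theorem}\label{t.delay}
Let the neighborhoods be finite and symmetric.
\begin{enumerate}[\upshape(a)]
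\item A transition function is commutative if and only if it is monotonic and any two admissible delayed trajectories with the same initial configuration have consistent histories at every site.
\item For a commutative function, every fair admissible delayed trajectory has the same complete histories as the synchronous trajectory with the same initial configuration.
\item If $G$ has no triangle, then {\upshape(a)} and {\upshape(b)} hold for all delayed trajectories. If $G$ has a triangle, then there is a commutative three-state automaton on $G$ in which a delay on a single link produces inconsistent histories.
\end{enumerate}
\end{theorem}

In particular, every commutative cellular automaton with the von Neumann neighborhood, in any dimension, tolerates independent delays on all links with no change to its rule.

\begin{remark}
It matters that \eqref{e.comm} is required in all configurations. On a $4$-cycle $x,y,w,z$, start from all zeros. Let $y$ change to $1$, let $w$ copy $y$, and let $z$ copy $w$. Let $x$ go from $0$ to $1$ on seeing $(y,z)=(1,1)$, and from $0$ to $2$ on seeing $(0,1)$. No configuration reachable without delays has two free sites, so \eqref{e.comm} holds in all of them. Yet a late reading of $y$ alters the history of $x$.
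\end{remark}

Without delays, results of this kind belong to the theory of confluence \cite{Keller,Huet}. Later work has studied the stronger requirement that all updates commute \cite{BGT}, rules that rewrite the graph \cite{ACDM}, and economical constructions of rules with invariant histories \cite{BCGPW}. In these three papers an update acts on the present state. For asynchronous circuits, whose correctness is required in reachable states, it is well known that tolerating the delays of gates does not imply tolerating the delays of wires \cite{Martin,MM}. Our proof lifts the automaton to a covering graph. Coverings were brought into distributed computing by Angluin \cite{Angluin}, and coverings that respect triangles are used in \cite{CGN}.

We turn to the second limitation. From here on, except in Section~\ref{s.delay}, trajectories have no delays. G\'acs imposed monotonicity because he found invariance of histories to be undecidable for cellular automata with $N=\{-1,0,1\}$. The next theorem settles every neighborhood. Call $N$ \emph{one-sided} if $N\subseteq\{0,v,2v,\dots\}$ for some $v\in\ZZ^d$.

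\begin{theorem}\label{t.class}
Fix a finite set $N\subset\ZZ^d$ containing $0$. The problem whether a given cellular automaton with neighborhood $N$ has invariant histories is decidable if $N$ is one-sided, and $\Pi^0_1$-complete otherwise.
\end{theorem}

Whether all histories up to time $k$ are consistent is a finite test on the table of $g$. For monotonic rules, the theorem of G\'acs says that the test with $k=2$ is conclusive. Theorem~\ref{t.class} says that for arbitrary rules, a conclusive $k$ can be computed from $|S|$ exactly when $N$ is one-sided. (Given a decision procedure, find an inconsistency for each of the finitely many failing rules on $S$.) The price of dropping monotonicity can also be determined.

\begin{theorem}\label{t.complex}
For one-dimensional cellular automata with $N=\{0,\dots,r\}$, where $r$ is part of the input, invariance of histories is $\mathbf F_{\omega^\omega}$-complete under elementary reductions. In particular, it cannot be decided in primitive recursive, or even multiply recursive, time.
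\end{theorem}

The class $\mathbf F_{\omega^\omega}$ is defined in \cite{Schmitz}; the only fact about it that we use is quoted in Section~\ref{s.one}. The closest earlier result on the decidable side is the theorem of Baburin, Cook, Gr\"otschla, Plesner and Wattenhofer \cite{BCGPW} that one-way asynchronous cellular automata are not universal. On the undecidable side, the proof in \cite{Gacs} runs a Turing machine inside a commutative rule in which neighbors wait for each other. This is not available for a neighborhood such as $\{-1,0,2\}$, where no two sites read each other. Section~\ref{s.rich} supplies a substitute.

\section{Commutativity implies invariance under delays}\label{s.delay}

In the lemmas of this section, $f$ is commutative, the neighborhoods are symmetric, and $G$ is connected. All trajectories start from a fixed configuration $\xi$.

A word $x_1\cdots x_n$ over $C$ is \emph{legal} if, when these sites are updated one after the other, each is free when its turn comes. A legal word describes a trajectory, so it gives each site a history. The first lemma is the classical exchange argument (compare \cite{Keller}).

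\begin{lemma}\label{l.join}
Two legal words $u,v$ have consistent histories. Moreover, there is a legal word $vw$ whose history at each site is the longer of the histories given by $u$ and $v$.
\end{lemma}

\begin{proof}
We use induction on the length of $v$, for all $\xi$ at once. If $v$ is empty, take $w=u$. Let $v=xv'$. By \eqref{e.comm}, the site $x$ stays free along $u$ until it is updated. Put $u^+=u$ if $x$ occurs in $u$, and $u^+=ux$ otherwise; this word is legal. Again by \eqref{e.comm}, the first $x$ in $u^+$ can be exchanged with the letter before it without affecting legality or any history. Repeating this gives a legal word $xu'$.

Apply the inductive hypothesis to $u',v'$ and the configuration $f(\xi,\{x\})$. This proves the lemma for $u^+$ and $v$. It follows for $u$ and $v$, since a letter appended to $u$ adds only the first change of $x$, which $v$ also makes.
\end{proof}

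Call a delayed trajectory \emph{split} if $\rho(x,y,t)=\rho(x,z,t)$ whenever the neighbors $y,z$ of $x$ lie in the same component of $G-x$. This is much stronger than admissibility. We treat split trajectories first.

For a function $T:C\to\ZZ_+$, the result of \emph{stopping} $\eta$ at $T$ is the function $(w,s)\mapsto\eta(w,\min(s,T(w)))$. It is again a delayed trajectory, with the same reading times, provided that
\begin{equation}\label{e.stop}
 \rho(w,y,s)\le T(y)\qquad\text{whenever }y\in N(w)\text{ and }s<T(w).
\end{equation}
Indeed, all the remaining changes are then made with the same views as before. We need two choices of $T$.

\begin{enumerate}[(i)]
\item For a finite nonempty set $F$ and a time $t$, let $T(w)=\max(0,t-\operatorname{dist}(w,F))$. Then \eqref{e.stop} holds because $T(y)\ge T(w)-1$ for $y\in N(w)$. The stopped trajectory has finitely many changes and agrees with $\eta$ on $F$ up to time $t$.
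\item Let $\eta$ be split, and fix $x$ and $t$. Put $T(x)=t$. On a component $D$ of $G-x$, let $T$ be the common value of $\rho(x,y,t)$ for $y\in N(x)\cap D$. For $w=x$, condition \eqref{e.stop} holds because reading times are nondecreasing. For $w\ne x$ it holds because $T(y)\ge T(w)$ for all $y\in N(w)$. Denote the stopped trajectory by $\eta^{x,t}$. Its configuration at time $t$, restricted to $N(x)$, is the view $\sigma_{x,t}$ of $x$ in $\eta$.
\end{enumerate}

\begin{lemma}\label{l.serial}
Let $\eta$ be a split delayed trajectory with finitely many changes. For every $t$ there is a legal word whose histories are those of $\eta$ up to time $t$.
\end{lemma}

\begin{proof}
We use induction on $t$, for all such $\eta$ at once. For $t=0$ take the empty word. Let $u$ be a word for $\eta$ and $t$. For each of the finitely many sites $x$ that change between times $t$ and $t+1$, let $u_x$ be a word for $\eta^{x,t}$ and $t$.

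After $u_x$, the true states on $N(x)$ form the view $\sigma_{x,t}$. Hence $u_xx$ is legal, and it gives $x$ its history in $\eta$ up to time $t+1$. It gives every other site a prefix of its history in $\eta$ up to time $t$. Combining $u$ and all the words $u_xx$ by Lemma~\ref{l.join}, we obtain a word for $\eta$ and $t+1$.
\end{proof}

\begin{lemma}\label{l.split}
Any two split delayed trajectories have consistent histories. If both are fair, their complete histories are equal.
\end{lemma}

\begin{proof}
By (i) and Lemma~\ref{l.serial}, the history of a site up to any time in a split delayed trajectory is its history under some legal word. So Lemma~\ref{l.join} gives the first statement.

For the second, it is enough to show that the histories of every legal word are prefixes of the complete histories of a fair split $\eta$. Let $ux$ be a shortest word for which this fails. By consistency, the complete history of $x$ in $\eta$ is its history under $u$.

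Since the reading times tend to infinity, for all large $t$ the histories of $\eta^{x,t}$ extend those of $u$, with equality at $x$. Apply (i) to $\eta^{x,t}$, with $F$ consisting of $N(x)$ and the letters of $u$, and then apply Lemma~\ref{l.serial}. We obtain a legal word $v$ whose histories extend those of $u$, with equality at $x$, and which leaves the states $\sigma_{x,t}$ on $N(x)$. The extension of $v$ given by Lemma~\ref{l.join} for the pair $ux,v$ can only be $vx$. Thus $f_x(\sigma_{x,t})\ne\eta(x,t)$ for all large $t$. By fairness, $x$ changes infinitely often, a contradiction.
\end{proof}

The next lemma reduces admissible trajectories to split ones. Let $X$ be the simplicial complex obtained by filling in all triangles of $G$. Let $p:\tilde X\to X$ be its universal cover, and $\tilde G$ the graph of vertices and edges of $\tilde X$. The map $p$ takes the set $N(\tilde x)$, consisting of $\tilde x$ and its neighbors in $\tilde G$, bijectively onto $N(p\tilde x)$. Using this bijection, give $\tilde x$ the local rule of $p\tilde x$. This defines a transition function $\tilde f$ on $\tilde G$. A delayed trajectory of $f$ lifts to one of $\tilde f$ by
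\[
 \tilde\eta(\tilde x,t)=\eta(p\tilde x,t),\qquad
 \tilde\rho(\tilde x,\tilde y,t)=\rho(p\tilde x,p\tilde y,t).
\]
Lifting preserves histories and fairness.

\begin{lemma}\label{l.cover}
The function $\tilde f$ is commutative, and the lift of an admissible delayed trajectory is split.
\end{lemma}

\begin{proof}
Condition \eqref{e.comm} is automatic for nonadjacent sites. Let $\tilde x,\tilde y$ be adjacent, with images $x,y$. We claim that $p$ is injective on $N(\tilde x)\cup N(\tilde y)$. Suppose that $\tilde u\in N(\tilde x)$ and $\tilde v\in N(\tilde y)$ have the same image $u$. Either $u\in\{x,y\}$, or $x,y,u$ is a triangle, which lifts to the triangle $\tilde x,\tilde y,\tilde u$. In both cases $\tilde u\in N(\tilde y)$, so $\tilde u=\tilde v$.

Consequently, every assignment of states to $N(\tilde x)\cup N(\tilde y)$ comes from a configuration on $G$. Condition \eqref{e.comm} for $\tilde x,\tilde y$ involves only these states, so it follows from the same condition for $x,y$.

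For the second statement, fix $\tilde x$, $t$ and a number $s$. Mark the edges $\tilde x\tilde y$ with $\tilde\rho(\tilde x,\tilde y,t)=s$. By admissibility, every triangle of $\tilde X$ has zero or two marked edges. Hence the parity of the number of marked edges along a closed walk is a homotopy invariant. As $\tilde X$ is simply connected, this number is always even. If a marked and an unmarked edge at $\tilde x$ led into the same component of $\tilde G-\tilde x$, there would be a closed walk with exactly one marked edge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.delay}]
The components of $G$ do not interact, so we may assume that $G$ is connected. Let $f$ be commutative. By Lemma~\ref{l.cover}, we can apply Lemma~\ref{l.split} on $\tilde G$ to the lifts of two admissible delayed trajectories. This gives the consistency in (a). It also gives (b), since the synchronous trajectory is fair and admissible.

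To see that $f$ is monotonic, let $x\notin E$ be free. Only the finitely many free sites of $E\cap N(x)$ can affect it. Update them one at a time. By \eqref{e.comm}, each update preserves the values to which the other free sites would change. So the result is that of the simultaneous update, and $x$ is still free.

Conversely, let $f$ be monotonic with consistent histories, and let $x\ne y$ be free in $\xi$. Each side of \eqref{e.comm} is then the second letter of a history of $x$ from $\xi$. So the two sides are equal.

If $G$ has no triangle, all delayed trajectories are admissible. Suppose that $x,y,z$ is a triangle. Let $S=\{0,1,2\}$ and allow only the following changes:
\[
\begin{array}{ll}
 z:0\to1\ \text{ if $y$ is in state }0, &
 x:0\to1\ \text{ if $(y,z)$ is in state }(1,1),\\
 y:0\to1\ \text{ if $z$ is in state }1,\qquad &
 x:0\to2\ \text{ if $(y,z)$ is in state }(1,0).
\end{array}
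\]
No configuration has two free sites, so the rule is commutative. Start from all zeros and update $z,y,x$ in this order. Without delays, $x$ changes to $1$. If $x$ still reads the initial state of $z$, it changes to $2$.
\end{proof}

\section{One-sided neighborhoods}\label{s.one}

A \emph{lossy channel system} has a finite set of control states, a queue holding a word over a finite alphabet $\Sigma$, and finitely many transitions. A transition leads from one control state, its \emph{origin}, to a control state called its \emph{target}. It either appends a letter $a$ to the queue (written $!a$) or removes $a$ from the front (written $?a$, possible only if $a$ is there). In addition, any letter of the queue may disappear at any time. The \emph{reachability problem} asks whether a given control state $q_{\rm fin}$ can be reached from $q_{\rm in}$ and the empty queue. This problem is decidable \cite{AJ}. It is $\mathbf F_{\omega^\omega}$-complete, and hence not multiply recursive; the class $\mathbf F_{\omega^\omega}$ is closed under complement and elementary reductions \cite{CS,Schmitz}.

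We show that the failure of invariance for $N=\{0,\dots,r\}$ is equivalent to this problem. The queue will hold the past of one block of sites, and a lost letter will be a state that the next block did not notice.

\begin{lemma}\label{l.upper}
From a cellular automaton with $N=\{0,\dots,r\}$, $r\ge1$, one can construct in elementary time a lossy channel system that can reach $q_{\rm fin}$ if and only if the automaton does not have invariant histories.
\end{lemma}

\begin{proof}
Divide $\ZZ$ into the blocks $B_i=\{ir,\dots,ir+r-1\}$. The sites of $B_i$ read only $B_i$ and $B_{i+1}$. A letter of $\Delta=S^r\times S^r$ describes the states of a block in two trajectories. Call it \emph{diagonal} if its two components are equal.

For $p,p',c\in\Delta$, write $p\to_c p'$ if, in each of the two components, $p'$ arises from $p$ by updating some set of sites while the block to the right is in state $c$. The two sets may differ and may be empty. For words $w=w_0\cdots w_n$ and $v=v_0\cdots v_n$, write $w\vdash v$ if $v_0$ is diagonal and $v_t\to_{w_t}v_{t+1}$ for all $t<n$.

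A \emph{seed} is a nonempty word repeating one diagonal letter. A word $v$ is \emph{bad} if for some $t$ the following holds at the leftmost site of the block: the two components agree in $v_0,\dots,v_t$, and in $v_{t+1}$ both have changed, to different states. Bad words are recognized by a finite automaton, and no seed is bad.

We claim that invariance fails if and only if there is a chain
\begin{equation}\label{e.chain}
 w^0\vdash w^1\vdash\dots\vdash w^m,\qquad w^0\text{ a seed},\quad w^m\text{ bad}.
\end{equation}
Given a chain, let $B_{m-i}$ run through $w^i$ and leave the other blocks idle. This gives two trajectories with a common initial configuration and inconsistent histories at site $0$.

Conversely, take two trajectories whose histories at a site first differ at its $k$th change. We may assume that the site is $0$. Insert idle steps so that for each $j\le k$ the $j$th change of site $0$ happens at the same time in both. Then the record of $B_0$ up to some time $T$ is bad. Now cancel all updates outside $B_0,\dots,B_{T-1}$. By induction on $t$, this does not affect the state of $B_i$ at time $t$ when $0\le i\le T-t$. The records of $B_T,\dots,B_0$ up to time $T$ form a chain \eqref{e.chain}.

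Next we show that losses are harmless. Suppose that $w\vdash v$ and that $w$ is a subsequence of $w'$. Make the steps of $v$ at the positions of $w'$ occupied by $w$, and stay idle at the other positions. This shows that $w'\vdash v'$, where $v'$ is obtained from $v$ by repeating letters. In particular, $v$ is a subsequence of $v'$, and $v'$ is bad if $v$ is. By induction, a chain \eqref{e.chain} exists as soon as there is such a chain in which letters may be deleted before each application of $\vdash$.

The channel system first writes a seed and an end marker. It then works in passes. In each pass it reads a nonempty word $w$ and the marker, and meanwhile writes, letter by letter, some $v$ with $w\vdash v$ and a new marker. It enters $q_{\rm fin}$ after a pass in which $v$ was bad. Successive words, with their markers, are written alternately in two disjoint copies of the alphabet, so that a pass whose marker is lost can never end. By the previous paragraph, the system can reach $q_{\rm fin}$ exactly when \eqref{e.chain} exists.
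\end{proof}

In the opposite direction, the difficulty is that invariance concerns all sites and all initial configurations. We therefore compute with sites that are binary or can only count upwards. The histories of such a site are automatically consistent.

\begin{lemma}\label{l.lower}
From a lossy channel system one can construct in exponential time a cellular automaton with a neighborhood $\{0,\dots,r\}$ that fails to have invariant histories if and only if the system can reach $q_{\rm fin}$.
\end{lemma}

\begin{proof}
A \emph{type} is either a transition of the system or a special \emph{source} type, whose target is $q_{\rm in}$. Let $\#\notin\Sigma$. A \emph{stage} is an interval of $m=|\Sigma|+3$ sites of one type. From right to left, these hold a \emph{phase} $P\in\{0,\dots,4\}$, a \emph{wire} $W_c\in\{0,1\}$ for each $c\in\Sigma\cup\{\#\}$, and an \emph{observer} with a value in $\{0,1,2\}$. Besides its value, every site carries a permanent label giving its type and its position in the stage.

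A site may change only if the labels to its right correctly form the rest of its stage. Unless it is of source type, we also require that the next $m$ sites form a stage, the \emph{predecessor}, whose target is the origin of the site's own type. Radius $r=2m-1$ suffices for these checks and for the rules below.

A stage is \emph{clean} if its phase and wires are all $0$. It \emph{shows} $c$ if $W_c=1$ and its other wires are $0$. The phase of a source stage increases by one at each update until it is $4$, and a source stage offers nothing. The other stages behave as follows.
\begin{itemize}
\item The phase goes $0\to1$ if the predecessor is clean, and $3\to4$ if the predecessor has phase $4$.
\item For $?a$, the phase goes $1\to2$ if the predecessor shows $a$, and $2\to3$ if it shows $\#$. In phase $3$ the stage \emph{offers} the letter shown by the predecessor, if there is one.
\item For $!a$, the steps $1\to2$ and $2\to3$ are unconditional. The stage offers the letter shown by the predecessor (if any) in phase $1$, the letter $a$ in phase $2$, and $\#$ in phase $3$.
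\end{itemize}
In other phases nothing is offered. In every stage, the wires do not change while $P=0$. If $P>0$, an update sets $W_c$ to $1$ if $c$ is offered, and to $0$ otherwise. An observer acts only in a stage with target $q_{\rm fin}$. It goes $0\to1$ if its stage is clean, and $0\to2$ if $P=4$. There are no other changes.

\emph{Suppose that invariance fails.} This can happen only at an observer, which goes to $1$ in one trajectory and to $2$ in another, $\eta$. A stage that is clean at some time was clean at time $0$. So the stage of this observer is clean at time $0$ and reaches phase $4$ in $\eta$. Unless it is a source, its predecessor has the same two properties, and reaches phase $4$ strictly earlier. Following predecessors, we thus arrive at a source. Number the stages $0,\dots,n$, starting from the source, and consider $\eta$ up to a time when all of them have phase $4$.

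For $w=a_1\cdots a_k\in\Sigma^*$, let
\[
 \Lambda(w)=\#^*a_1^*\#^*\cdots a_k^*\#^* .
\]
This language is closed under deleting and repeating letters. If the sequence of letters offered by one of our stages lies in $\Lambda(w)$, then so does the sequence it shows. To see this, let it show $c_1,c_2,\dots$ at times $t_1<t_2<\cdots$, with consecutive letters distinct, and put $t_0=0$. The wire $W_{c_i}$ is $0$ at time $t_{i-1}$ and $1$ at time $t_i$. So $c_i$ was offered at some time in $[t_{i-1},t_i)$.

We prove by induction that for each $j$ there is a word $w_j$ such that the sequence shown by stage $j$ lies in $\Lambda(w_j)$, and the channel system can reach the target of stage $j$ with queue $w_j$. For the source, take the empty word. A stage $!a$ offers a sequence in $\Lambda(w_{j-1})a^*\#^*$, so we take $w_j=w_{j-1}a$. A stage $?a$ has seen $a$ and then $\#$ before it offers anything. If $w_{j-1}=a_1\cdots a_k$, then that $a$ belongs to a factor $a_i^*$ with $a_i=a$, and the offered sequence lies in $\Lambda(a_{i+1}\cdots a_k)$. We take $w_j=a_{i+1}\cdots a_k$, which the system obtains by losing $a_1,\dots,a_{i-1}$ and reading $a$. The case $j=n$ shows that $q_{\rm fin}$ is reachable.

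\emph{Suppose that a run reaches $q_{\rm fin}$.} Let $w_j$ be the queue just after its $j$th transition. Lay out, from right to left, a source and one stage for each transition of the run, with all values $0$. If the last observer is updated at once, it goes to $1$.

For the second trajectory, first raise all phases to $1$ simultaneously. Call $a_1\#\cdots a_k\#$ the \emph{code} of $a_1\cdots a_k$. We construct inductively a schedule for the stages $1,\dots,j$ that brings them to phase $3$, and in which the sequence shown by stage $j$ contains the code of $w_j$ as a subsequence. Stage $j$ does not affect the earlier stages, so we may pause their schedule at will to update it. Pause whenever stage $j-1$ shows the next letter of the code of the queue as it is just before the $j$th transition. For $?a$, use the first two pauses to raise the phase to $3$, and each later pause to update all wires, thereby copying the letter. For $!a$, copy at every pause, and afterwards raise the phase twice, updating all wires after each raise.

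Finally, raise the phases to $4$, starting from the source, and update the last observer. It goes to $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.complex}]
Combine Lemmas~\ref{l.upper} and~\ref{l.lower} with the quoted result on reachability.
\end{proof}

\section{A rich example beyond commutativity}\label{s.rich}

The following observation shows why commutative rules will not be enough for Theorem~\ref{t.class}. It is akin to the known limitations of delay-insensitive circuits \cite{Martin}.

\begin{remark}
In a commutative cellular automaton with $N=\{-1,0,2\}$, every complete history is finite or eventually periodic. Indeed, let $g(l,s,r)=s'\ne s$, and suppose that the state $l$ can change to $l'$ in some context. Since $N(x-1)\cap N(x)=\{x-1\}$, both situations can occur in one configuration, at $x$ and $x-1$. So \eqref{e.comm} gives $g(l',s,r)=s'$. The same applies to $r$, since $N(x+2)\cap N(x)=\{x+2\}$. Hence a site that has once gone from $s$ to $s'$ can only go to $s'$ on its later visits to $s$.
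\end{remark}

Rules with invariant histories are not limited in this way. A \emph{path} of length $l$ is a sequence $y_0,\dots,y_l$ with $y_{i+1}\in N(y_i)$. For an integer $L\ge1$, put
\[
 K=L(L+1),\qquad M=(L+1)^3 .
\]

\begin{theorem}\label{t.sim}
Let $(C,S,N,f)$ be an automaton such that for all $x$ and $y\in N(x)$ there is a path of length at most $L$ from $y$ to $x$. Then there is an automaton with invariant histories that has the same sites and neighborhoods, the states $(V_0,\dots,V_L,\Age)\in S^{L+1}\times\ZZ/M\ZZ$, and the following property. Suppose that all $\Age$ fields are initially $0$ and every site is updated infinitely often. Then every site $x$ changes infinitely often, and after its $k$th change its field $V_0$ holds $f^k(\xi)(x)$, where $\xi$ consists of the initial $V_0$ fields.
\end{theorem}

The construction extends the ``marching soldiers'' scheme \cite{Nakamura,Gacs}. The use of a counter that is long compared with the cycles of the network goes back to Dijkstra \cite{Dijkstra}. Let $d(x,y)\in\{0,\dots,M-1\}$ be the residue of $\Age(y)-\Age(x)$. Site $x$ is free if and only if $d(x,y)\le L$ for all $y\in N(x)$. In that case its update is
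\[
 (V_0,\dots,V_L,\Age)\mapsto(f_x(\sigma),V_0,\dots,V_{L-1},\Age+1),
 \qquad \sigma(y)=V_{d(x,y)}(y).
\]
For later use we allow some sites to be \emph{frozen}, which means that they never change. The path condition is then required only for sites $x$ that are not frozen, and the path may end at a frozen site instead of at $x$.

Fix a trajectory of the new automaton, from an arbitrary configuration. Let $\tau(x,t)$ be the number of changes of $x$ up to time $t$. Let $z(x,k)$ be the field $V_0$ of $x$ after its $k$th change, if there is one, and let $z(x,-j)$ be the initial value of $V_j$ for $0\le j\le L$. Thus $V_j(x)=z(x,\tau(x,t)-j)$ at time $t$. Let $\delta(x,y)$ be the integer in $(L-M,L]$ congruent to the initial value of $d(x,y)$ modulo $M$.

\begin{lemma}\label{l.soldiers}
The following hold, also when frozen sites are present.
\begin{enumerate}[\upshape(a)]
\item Suppose that there is a path of length at most $L$ from $y$ to $w$. In a time interval in which $w$ does not change, $y$ changes at most $K$ times.
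\item If $x$ changes at least once, then $|\delta(x,y)|\le K$ for all $y\in N(x)$. Whenever $k\ge0$ and $z(x,k+1)$ exists,
\begin{equation}\label{e.rec}
 z(x,k+1)=f_x\bigl(y\mapsto z(y,k-\delta(x,y))\bigr),
\end{equation}
and the values on the right are initial values or were produced earlier.
\item The new automaton has invariant histories.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to show that if $y'\in N(y)$, then in any interval $y$ makes at most $L+1$ more changes than $y'$. Just before the first change of $y$ in the interval, $d(y,y')\in[0,L]$. From then on, follow this number as an integer, adding $1$ for each change of $y'$ and subtracting $1$ for each change of $y$. When it is $-1$, the site $y$ is not free. So it never falls below $-1$, which gives the bound.

(b) Let $D(t)=\delta(x,y)+\tau(y,t)-\tau(x,t)$. This is congruent to $d(x,y)$ at time $t$. We claim that $D(t)\in[0,L]$ whenever $x$ changes between times $t$ and $t+1$. Let $s$ be the time just after the previous change of $x$, or $s=0$ if there is none. Then $D(s)\in(L-M,L]$, by induction or by the definition of $\delta$. By (a), we have $D(s)\le D(t)\le D(s)+K$. Hence
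\[
 L-M<D(t)\le L+K<M .
\]
The only integers in this range with a residue in $[0,L]$ are $0,\dots,L$. This proves the claim.

At the first change of $x$ we get $\delta(x,y)\ge D(t)-K\ge-K$; also $\delta(x,y)\le L\le K$. At change number $k+1$, the site $x$ uses
$V_{D(t)}(y)=z(y,\tau(y,t)-D(t))=z(y,k-\delta(x,y))$.

(c) Two trajectories with the same initial configuration have the same $\delta$ and the same $z(x,k)$ for $k\le0$. By \eqref{e.rec} and induction on the time at which $z(x,k)$ is produced in the first trajectory, they agree on every $z(x,k)$ that exists in both. These values, the number $k$ and the initial $\Age$ determine the state of $x$ after $k$ changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.sim}]
Invariance is Lemma~\ref{l.soldiers}(c). If all $\Age$ fields start at $0$, then $\delta=0$, and \eqref{e.rec} gives $z(x,k)=f^k(\xi)(x)$. Moreover, $\tau(y,t)-\tau(x,t)\ge-1$ for all $y\in N(x)$. Summing this inequality along a path from $y$ to $x$ gives $\tau(y,t)-\tau(x,t)\le L$. So $x$ is free whenever no site of $N(x)$ has made fewer changes than $x$. If some sites changed only finitely often, one with the fewest changes would be free from some time on. It would then change again, a contradiction.
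\end{proof}

\section{Undecidability}

Two kinds of neighborhoods have to be treated. As in \cite{Gacs}, the inconsistency will arise at an observer that can look at a neighbor either before or after a long computation.

\begin{lemma}\label{l.plane}
Invariance of histories is $\Pi^0_1$-hard for $N=\{0,e_1,e_2\}\subset\ZZ^2$.
\end{lemma}

\begin{proof}
Take a finite set of unit square tiles with colored edges, one of the colors being white. Ask whether some rectangle can be tiled so that adjacent tiles match and the white edges are exactly those on the boundary. This problem is $\Sigma^0_1$-complete, by the standard construction in which the rows of the rectangle are the configurations of a halting Turing machine computation (see \cite{GR}).

A site is either an observer with a value in $\{0,1,2\}$, or carries a permanent tile and a phase in $\{0,1,2\}$. The \emph{successors} of a tile site $x$ are $x+e_1$ if its east edge is not white, and $x+e_2$ if its north edge is not white. Call $x$ \emph{correct} if the following hold. Its successors carry tiles that match it. An east successor agrees with $x$ on whether the north edge is white and on whether the south edge is white. A north successor agrees with $x$ in the same way on the east and west edges.

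The phase of a correct site goes $0\to1$ if all its successors have phase $0$, and $1\to2$ if all of them have phase $2$. An observer $x$ acts only if $x+e_1$ carries a tile with white west and south edges. It goes $0\to1$ if that site has phase $0$, and $0\to2$ if it has phase $2$. There are no other changes.

Given a tiled rectangle, set all phases to $0$ and put an observer with value $0$ to the west of its southwest corner. Updated at once, the observer goes to $1$. Alternatively, raise all phases to $1$ simultaneously, and then to $2$, starting from the northeast corner. Now the observer goes to $2$.

Conversely, an inconsistency can arise only at an observer. The site it reads then has phase $0$ initially and reaches phase $2$ in some trajectory. Any site with these two properties is correct. Its successors have the same properties, and they reach phase $2$ strictly earlier. So all sites reachable from the observed one by successor steps are correct, and there are finitely many of them.

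Going east from the observed site, we get a finite row of matching tiles, with white south edges and with white vertical edges exactly at its two ends. Its north edges are all white, or none of them is. In the latter case the north successors form another matching row of the same width, with white vertical edges exactly at its ends, to which the same alternative applies. The process stops, and yields a rectangle as required.
\end{proof}

\begin{lemma}\label{l.line}
For coprime $a,b\ge1$, invariance of histories is $\Pi^0_1$-hard for $N=\{-a,0,b\}\subset\ZZ$.
\end{lemma}

\begin{proof}
Let $Q\supseteq\{0,1\}$ be finite and let $h:(Q\cup\{\square\})\times Q^2\to Q$. For $i,n\ge0$ define
\[
 \theta(i,0)=0,\qquad
 \theta(i,n+1)=h(\theta(i-1,n),\theta(i,n),\theta(i+1,n)),
\]
where $\theta(-1,n)=\square$. The question whether $\theta(0,n)=1$ for some $n$ is $\Sigma^0_1$-complete, since $h$ can simulate a Turing machine started on a blank tape. We construct an automaton that fails to have invariant histories exactly when the answer is yes. Put $L=a+b-1$, take $K,M$ as in Section~\ref{s.rich}, and let $R=(L+1)(K+1)$.

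\emph{The network.} Every site has a permanent label. It is an \emph{observer}, a \emph{first cell}, an \emph{inner cell}, or a \emph{relay} labelled $\Rgt_j$ ($1\le j<b$) or $\Lft_j$ ($1\le j<a$). Let $\Rgt_0$ stand for any cell and $\Lft_0$ for an inner cell. Apart from themselves, cells and relays read only the following sites.
\begin{itemize}
\item A relay $\Rgt_j$ at $x$ reads $x-a$ and expects $\Rgt_{j-1}$ there.
\item A relay $\Lft_j$ at $x$ reads $x+b$ and expects $\Lft_{j-1}$ there.
\item A cell at $x$ reads $x+b$ and expects $\Lft_{a-1}$ there. An inner cell also reads $x-a$ and expects $\Rgt_{b-1}$ there.
\end{itemize}
A site whose expectations are not met is frozen. When the labels are as expected, two cells $c$ and $c+ab$ lie on the closed path
\[
 c,\ c+b,\ \dots,\ c+ab,\ c+ab-a,\ \dots,\ c+a,\ c
\]
of length $L+1$, which we call the \emph{ring} of $c$. Suppose that $x$ is not frozen and reads $y\ne x$. Continuing from $y$ according to this pattern, we return to $x$ or meet a frozen site within $L$ steps. So for every labelling, the cells and relays satisfy the hypothesis of Lemma~\ref{l.soldiers}.

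\emph{The rule.} A \emph{message} is either a triple $(\Count,\New,\Old)\in\{0,\dots,R-1\}\times Q^2$ or a reset symbol $*$, whose three fields are taken to be $0$. We first define an auxiliary rule $f$, in which each cell or relay stores a list of $K+1$ messages. In one step a site drops its oldest message and adds a new one. It computes the new message from its own newest message $s$ and the \emph{oldest} messages of the other sites it reads.

A relay copies the message it reads. A cell that reads $l$ on the left and $r$ on the right produces
\[
 \begin{cases}
 * &\text{if } l=*,\\
 (s.\Count+1,\ s.\New,\ s.\Old) &\text{if } l\ne* \text{ and } s.\Count<R-1,\\
 (0,\ h(l.\Old,s.\New,r.\New),\ s.\New) &\text{if } l\ne* \text{ and } s.\Count=R-1.
 \end{cases}
\]
A first cell acts as if $l\ne*$ and $l.\Old=\square$. In particular, it never produces $*$.

The actual rule for cells and relays is obtained from $f$ by the construction of Section~\ref{s.rich}. By the newest message of a site we now mean the newest one in its field $V_0$. An observer $x$ has a value in $\{0,1,2\}$ and acts only if $x+b$ is a first cell. It goes $0\to1$ if the newest message of that cell is $*$, and $0\to2$ if that message has $\New=1$. This defines a cellular automaton with neighborhood $\{-a,0,b\}$. By Lemma~\ref{l.soldiers}(c), only observers can have inconsistent histories.

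\emph{Transmission times.} Fix a trajectory. For $k\ge0$, let $\mu(x,k)$ be the newest message in $z(x,k)$. For $j\ge0$, the oldest message in $z(y,j+K)$ is $\mu(y,j)$. Suppose that $x$ reads $y\ne x$ and changes at least once, and put
\[
 e(x,y)=K+1+\delta(x,y).
\]
By Lemma~\ref{l.soldiers}(b), we have $e(x,y)\ge1$, and for every $j\ge0$ the following holds: if $\mu(x,j+e(x,y))$ exists, then $\mu(y,j)$ exists and is the message read from $y$ in computing it.

Call a ring \emph{live} if its sites have the expected labels and each of them changes at least once. The sum of $\delta$ around a live ring is divisible by $M$, since the initial $\Age$ fields cancel. Its absolute value is at most $(L+1)K<M$. So it is $0$, and the sum of $e$ around the ring is exactly $R$.

\emph{The computation.} Let $c_0$ be a first cell with $\mu(c_0,0)=*$. We assume nothing else about the initial configuration. Put $c_i=c_0+iab$, and let $I\le\infty$ be maximal such that the rings of all $c_i$ with $i<I$ are live. For $i<I$, let $\alpha_i\ge1$ be the sum of $e$ along the part of the ring that leads from $c_{i+1}$ to $c_i$. The sum along the other part is $R-\alpha_i$. For finite $i\le I$ and $t\ge0$ define, when it exists,
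\[
 y_i(t)=\mu(c_i,\ \alpha_0+\dots+\alpha_{i-1}+t).
\]
Since relays copy, for $i<I$ we obtain:
\begin{enumerate}[(1)]
\item if $y_{i+1}(t)$ exists, it is computed with the left message $y_i(t)$;
\item if $y_i(t)$ exists and $t\ge R$, it is computed with the right message $y_{i+1}(t-R)$.
\end{enumerate}
In (2), the condition $i<I$ is automatic. Indeed, $c_i$ then changes more than $K$ times. By Lemma~\ref{l.soldiers}(a), in following its ring we meet no site that never changes, and in particular no frozen site. So its ring is live.

By (1), we have $y_i(0)=*$ whenever it exists. We claim that whenever $t\ge1$ and $y_i(t)$ exists,
\begin{equation}\label{e.y}
 y_i(t)=(t\bmod R,\ \theta(i,n),\ \theta(i,n-1)),\qquad n=\lfloor t/R\rfloor,
\end{equation}
where $\theta(i,-1)=0$. Use induction on $t$, and for fixed $t$ on $i$. The left message is not $*$, by (1) and induction if $i>0$. If $R\nmid t$, the cell just increases the counter of $y_i(t-1)$. If $t=nR$, the three arguments of $h$ are
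\begin{align*}
 y_{i-1}(nR).\Old&=\theta(i-1,n-1)\qquad(\text{or $\square$ if $i=0$}),\\
 y_i(nR-1).\New&=\theta(i,n-1),\\
 y_{i+1}((n-1)R).\New&=\theta(i+1,n-1).
\end{align*}
This proves \eqref{e.y}.

\emph{Conclusion.} Suppose that an observer goes to $1$ in one trajectory and to $2$ in another with the same initial configuration. Since its first cell $c_0$ never produces $*$, we have $\mu(c_0,0)=*$. Then \eqref{e.y}, applied to the second trajectory, shows that $\theta(0,n)=1$ for some $n$.

Conversely, let $\theta(0,n)=1$. Put a first cell with newest message $*$ at $0$. For all $i\ge0$, put an inner cell at $(i+1)ab$, the relays $\Rgt_j$ at $iab+ja$, and the relays $\Lft_j$ at $(i+1)ab-jb$. These positions are distinct because $a$ and $b$ are coprime. Let all $\Age$ fields be $0$, and let all other sites be observers with value $0$. No cell or relay is frozen, and if all of them are updated at every step, all of them change at every step. The observer at $-b$ goes to $1$ if it is updated at time $0$. By \eqref{e.y}, it goes to $2$ if it is first updated at time $nR$.
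\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.class}]
An inconsistency is witnessed by finitely many initial states and updates, so the problem is in $\Pi^0_1$. If a rule uses only offsets from a subgroup $H$ of $\ZZ^d$, then the automaton consists of independent copies of an automaton on $H$, one on each coset. It has invariant histories if and only if the automaton on $H$ does.

If $N$ is one-sided, this reduces the problem to the case $N\subseteq\{0,\dots,r\}\subset\ZZ$, which is decidable by Lemma~\ref{l.upper}. Otherwise, $N$ contains either two linearly independent vectors, or two vectors $-av$ and $bv$ with $v\in\ZZ^d\setminus\{0\}$ and coprime $a,b\ge1$. Consider the rules that use only these two offsets and $0$. Lemma~\ref{l.plane} in the first case, and Lemma~\ref{l.line} in the second, shows that the problem is $\Pi^0_1$-hard.
\end{proof}

\end{document}
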